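# WHICH MULTIFUNCTIONS ARE GENERALIZED GRADIENTS OR JACOBIANS?

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Among locally bounded upper semicontinuous multifunctions with nonempty compact convex values on a domain in $R^n$, the generalized gradients of locally Lipschitz functions are characterized by one identity involving line integrals. The generalized Jacobians of mappings into $R^m$ are characterized when $n=1$, and in all dimensions when the multifunction has a strict subsolution. The main theorem shows that no general criterion of this kind exists when $m,n\ge2$: the generalized Jacobians then form a complete analytic set. On $R^n$, with $m,n\ge3$, this remains true among multifunctions that are Lipschitz in the Hausdorff metric.

**Introduction.** Clarke's generalized gradient [5] extends two notions whose ranges are known exactly. A continuous vector field is a gradient iff its integrals around loops vanish, and a multifunction is the subdifferential of a closed proper convex function iff it is maximal cyclically monotone (Rockafellar [10]). We ask for the corresponding description of generalized gradients, and of the generalized Jacobians of [6].

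For real functions of one variable the answer is due to Borwein and Fitzpatrick [2]: the endpoints of the intervals must be essentially semicontinuous. In several variables, Borwein, Moors and Wang [3], [4] realized large classes of multifunctions as generalized gradients. Bartl and Fabian [1] showed that the generalized Jacobian at a single point can be any compact convex set of matrices. We know of no earlier characterization for $n\ge2$.

For mappings from a domain in $R^n$ into $R^m$ we obtain a dichotomy. *If $m=1$ or $n=1$ there is an explicit criterion. In every other case there is no Borel criterion, and not even a coanalytic one.*

The criterion for $m=1$ is in §2. It is a short step from [4], and we include its proof for completeness. In §3 we treat Jacobians when $n=1$ or under an interiority hypothesis. The main results are the impossibility theorems of §5, prepared in §4. The first uses multifunctions with only six values, and the second, on $R^n$ with $m,n\ge3$, uses Lipschitz multifunctions.

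## 1. Subsolutions and tests

Throughout, $\Omega$ is a nonempty open subset of $R^n$. The $m\times n$ matrices carry the Euclidean inner product $M\cdot V$, and $B$ is their closed unit ball. For a locally Lipschitz $f:\Omega\to R^m$, the set $\partial f(x)$ is the convex hull of the limits of $Df(x_i)$ as $x_i\to x$. The points $x_i$ may be required to avoid any null set ([5, (1.11)] for $m=1$, [11] in general). Hence

$$\max\{M\cdot V:M\in\partial f(x)\}=\operatorname*{ess\,lim\,sup}_{y\to x}Df(y)\cdot V.\tag{1.1}$$

(1.2) DEFINITION. A multifunction $K$ from $\Omega$ to the $m\times n$ matrices is *admissible* if it is locally bounded, has closed graph, and has nonempty convex values. We write
$$\sigma(x,V)=\max\{M\cdot V:M\in K(x)\},$$
an upper semicontinuous (u.s.c.) function. A *subsolution* is a locally Lipschitz $f$ with $\partial f\subset K$. The set of subsolutions is $S(K)$.

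Every $\partial f$ is admissible, and $K$ will always be assumed admissible. By (1.1), $f$ is a subsolution iff $Df\in K$ a.e. Equivalently, $\int\rho\,Df\cdot V\le\int\rho\,\sigma(\cdot,V)$ for all $V$ and all smooth compactly supported $\rho\ge0$. Thus $S(K)$ is convex, and it is closed for locally uniform convergence, which is the topology we use.

(1.3) DEFINITION. A *test* is a triple $(U,V,c)$, where $U$ is an open ball with closure in $\Omega$, $V$ is a matrix and $c$ is a number, all the data being rational. We say that $K$ *poses* the test if $\sigma(x,V)>c$ for some $x\in U$, and that $f$ *passes* it if $\partial f$ poses it.

By (1.1), $f$ passes the test iff $Df\cdot V>c$ on a subset of $U$ of positive measure.

(1.4) LEMMA. (1) *Let $G\subset\Omega$ be open. If an admissible $K'$ poses every test with $U\subset G$ that $K$ poses, then $K\subset K'$ on $G$.*

(2) *Let $X$ be a nonempty closed subset of $S(K)$. The members of $X$ that pass a given test form an open subset of $X$. If each test in some family is passed by a dense subset of $X$, then a dense subset of $X$ passes all of them.*

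PROOF. If $M\in K(x)\setminus K'(x)$, there are rational $V,c$ with $M\cdot V>c>\sigma_{K'}(x,V)$. The second inequality persists near $x$, and (1) follows.

A function fails a test iff $\int\rho\,Df\cdot V\le c\int\rho$ for all smooth $\rho\ge0$ supported in $U$. This is a closed condition. There are countably many tests, so Baire's theorem gives (2). Q.E.D.

## 2. Generalized gradients

In this section $m=1$ and $\Omega$ is connected.

(2.1) DEFINITION. The *cost* of a polygonal path $\gamma$ in $\Omega$ is $\int\sigma(\gamma,\dot\gamma)\,dt$. We denote by $d_K(y,z)$ the infimum of the costs of such paths from $y$ to $z$, and put
$$d_K^\circ(x;v)=\limsup_{y\to x;\ \delta\downarrow0}d_K(y,y+\delta v)/\delta .$$

The function $d_K$ satisfies the triangle inequality. If some closed path has negative cost, then $d_K\equiv-\infty$. Otherwise $d_K$ is finite, $d_K(y,y)=0$, and $d_K$ is continuous because $\sigma$ is locally bounded. Such path distances are standard in Finsler geometry [7] and in Hamilton–Jacobi theory [8].

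(2.2) THEOREM. *The following are equivalent:*

(a) *$K=\partial f$ for some locally Lipschitz $f$.*

(b) *$\sigma(x,v)=d_K^\circ(x;v)$ for all $x\in\Omega$ and $v\in R^n$.*

(c) *$d_K$ is finite, and $d_{K'}\ne d_K$ for every admissible $K'$ properly contained in $K$.*

*When these hold, the solutions of $\partial f=K$ are dense in $S(K)$. The solution is unique up to a constant iff $d_K(y,z)=-d_K(z,y)$ for all $y,z$.*

PROOF. Recall that the support function of $\partial f(x)$ is
$$f^\circ(x;v)=\limsup_{y\to x;\ \delta\downarrow0}[f(y+\delta v)-f(y)]/\delta$$
[5, (1.4)]. Integrating along segments, we see that a subsolution satisfies
$$f(z)-f(y)\le d_K(y,z)\quad\text{for all }y,z.\tag{2.3}$$
Conversely, (2.3) makes $f$ locally Lipschitz and gives $f^\circ\le d_K^\circ\le\sigma$, since $\sigma$ is u.s.c. So (2.3) characterizes $S(K)$.

Each of (a), (b), (c) therefore implies that $d_K$ is finite, and we assume this. Then $d_K(y,\cdot)$ satisfies (2.3), whence
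$$d_K(y,z)=\max\{g(z)-g(y):g\in S(K)\}.\tag{2.4}$$

Suppose that $h\in S(K)$ passes a test $(U,v,c)$, and let $g\in S(K)$ and $\epsilon>0$. For some number $a$, the set
$$\{x\in U:\ \nabla h\cdot v>c,\ \ a\le h-g\le a+\epsilon\}$$
has positive measure. The function $\max\{g,\min\{h-a,g+\epsilon\}\}$ satisfies (2.3), is within $\epsilon$ of $g$, and has gradient $\nabla h$ a.e. on that set. Thus the test is passed by a dense subset of $S(K)$.

By (1.4), a dense set of $f\in S(K)$ satisfy $\partial g\subset\partial f$ for every $g\in S(K)$. These functions all have the same generalized gradient $K_0$, and (a) says that $K_0=K$.

Since $S(K_0)=S(K)$, (2.4) gives $d_{K_0}=d_K$. For $f$ as above we have
$$f^\circ\le d_K^\circ=d_{K_0}^\circ\le\sigma_{K_0}=f^\circ .$$
So $d_K^\circ$ is the support function of $K_0$, and (a) is equivalent to (b).

If $d_{K'}=d_K$, then $S(K')=S(K)$ by (2.3), so $K'\supset K_0$. Hence (a) is equivalent to (c). The uniqueness statement follows from density and (2.4). Q.E.D.

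REMARK. The use of closed paths to obtain a subsolution, and of category to obtain a largest generalized gradient, is due to Borwein, Moors and Wang [4].

The following example shows why the criterion of [2] does not carry over to the plane. Let $C\subset R$ be a Cantor set whose nonempty relatively open subsets have positive measure. Let $Z\supset B$ be compact and convex, and put $K=Z$ on $C\times C$ and $K=B$ elsewhere. Then $\sigma(\cdot,v)$ always equals its essential upper limit. However, $K$ is a generalized gradient iff $Z\subset[-1,1]^2$.

Indeed, a subsolution is 1-Lipschitz on a dense set of horizontal and of vertical lines, and hence on all of them. Conversely, let $Z\subset[-1,1]^2$ and let $F'$ be the characteristic function of $C$. The functions $p_1F(x_1)+p_2F(x_2)$, $p\in Z$, and the linear functions $p\cdot x$, $p\in B$, are subsolutions. Every test posed by $K$ is passed by one of them, so $K_0=K$.

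## 3. Generalized Jacobians: two criteria

Maxima and minima are unavailable when $m>1$, and the argument of §2 fails. For example, let $K\equiv\{t\,\mathrm{Id}:|t|\le1\}$ on $R^2$. The subsolutions are the maps $tx+b$ with $|t|\le1$. Each posed test is passed by one of them, but none has Jacobian $K$. We give two situations in which subsolutions can nevertheless be combined.

(3.1) PROPOSITION. *If $n=1$, then $K$ is a generalized Jacobian iff $\sigma(x,V)=\operatorname*{ess\,lim\,sup}_{y\to x}\sigma(y,V)$ for all $x,V$.*

PROOF. Necessity follows from (1.1). For sufficiency, note that $S(K)$ consists of the primitives of measurable selections of $K$, and so is nonempty. If $(U,V,c)$ is posed, the set $\{y\in U:\sigma(y,V)>c\}$ has positive measure. Given $g\in S(K)$, replace $g'$, on a subset of this set of small positive measure, by a measurable selection attaining $\sigma(y,V)$. A primitive of the new selection is close to $g$ and passes the test. Apply (1.4). Q.E.D.

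(3.2) DEFINITION. A subsolution $g$ is *strict* if for each point there is $\epsilon>0$ such that $Dg+\epsilon B\subset K$ a.e. in a neighborhood of that point.

Paths will now be replaced by smooth compactly supported matrix fields. For such a field $W$ put
$$I(W)=\inf\Big\{\int_\Omega\sigma(x,W'(x))\,dx:\ \operatorname{div}W'=\operatorname{div}W\Big\},$$
where $W'$ is also smooth and compactly supported, and the divergence is taken row by row. Let $\rho_{y,r}$ be a standard mollifier with center $y$ and radius $r$.

(3.3) THEOREM. *Let $K$ have a strict subsolution $g_0$. The following are equivalent:*

(a) *$K=\partial f$ for some locally Lipschitz $f$.*

(b) *$\sigma(x,V)=\limsup_{y\to x;\ r\downarrow0}I(\rho_{y,r}V)$ for all $x,V$.*

(c) *For every posed test $(U,V,c)$ there is a subsolution $h$, defined on some open subset of $U$, such that $Dh\cdot V>c$ on a set of positive measure.*

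*When these hold, $f$ can be chosen with $|f-g_0|\le\delta$, for any given positive continuous function $\delta$ on $\Omega$.*

PROOF. Assume (a). Integration by parts gives
$$\int\rho_{y,r}\,Df\cdot V\le I(\rho_{y,r}V)\le\int\rho_{y,r}\,\sigma(\cdot,V).$$
The upper limit of the left side is $\sigma(x,V)$, by (1.1) and Lebesgue's differentiation theorem. That of the right side is at most $\sigma(x,V)$. This proves (b).

Assume (b), and let $(U,V,c)$ be posed. Choose $W_0=\rho_{y,r}V$ supported in $U$ with $I(W_0)>c$. The functional $I$ is sublinear, and it is finite because $I(W)\ge\int Dg_0\cdot W$. The Hahn–Banach theorem provides a linear $\ell\le I$ with $\ell(W_0)=I(W_0)$.

Since $\ell(W)\le\int\sigma(x,W)$, we have $\ell(W)=\int\Gamma\cdot W$ for a locally bounded field $\Gamma$, and $\Gamma(x)\in K(x)$ at its Lebesgue points. If $\operatorname{div}W=0$, then $\pm\ell(W)\le I(0)=0$. By de Rham's lemma $\Gamma=Dh$ for a locally Lipschitz $h$. As $\int Dh\cdot W_0>c$, we obtain (c).

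For the last implication we need logarithmic cutoffs. Given $\eta,r>0$, there is a smooth $\chi:R^n\to[0,1]$, equal to 1 near 0 and supported in $\{|q|<r\}$, with
$$|q|\,|\nabla\chi(q)|+|q|^2|\nabla^2\chi(q)|\le\eta .\tag{3.4}$$
Take $\chi(q)=\beta(N^{-1}\log|q|)$, where $\beta$ is smooth, equals 1 on $(-\infty,-2]$ and 0 on $[-1,\infty)$, and $N$ is large.

Assume (c), and let $X=\{g\in S(K):|g-g_0|\le\delta\}$. Fix a posed test, a corresponding $h$, and $g\in X$. By (1.4) it suffices to approximate $g$ by members of $X$ that pass the test.

Replace $g$ and $h$ by $(1-\theta)g+\theta g_0$ and $(1-\theta)h+\theta g_0$, with $\theta>0$ small. Both are then strict, $|g-g_0|<\delta$, and $h$ retains the property in (c). Choose $p$ in the domain of $h$ such that $\{Dh\cdot V>c\}$ has positive measure in every neighborhood of $p$. Put
$$u=h-g-(h-g)(p),\qquad f=g+\chi(\cdot-p)\,u .$$
For $r$ small we have $|f-g|\le Cr$ and
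$$Df=(1-\chi)Dg+\chi Dh+E,\qquad|E|\le C\eta,$$
where $C$ is a Lipschitz constant of $u$ near $p$. By strictness and convexity, $f\in X$ when $r$ and $\eta$ are small. Near $p$ we have $Df=Dh$, so $f$ passes the test. Q.E.D.

(3.5) COROLLARY. *If $K$ is continuous in the Hausdorff metric and has a strict subsolution, then $K$ is a generalized Jacobian.*

PROOF. Every $K(x)$ has interior points. If $M$ is one, then $M\in K(y)$ for $y$ near $x$. Linear maps therefore verify (c). Q.E.D.

(3.6) COROLLARY. *Let $g:R^n\to R^m$ be Lipschitz, let $G\ne R^n$ be open, and let $Q$ be compact and convex. Suppose $Dg+\epsilon B\subset Q$ a.e. on $G$, for some $\epsilon>0$. Then some Lipschitz $f$ equals $g$ off $G$ and has $\partial f\equiv Q$ on $G$.*

PROOF. Apply (3.3) and (3.5) on $G$, with $\delta$ the distance to the complement of $G$. Then $f-g$ has bounded derivative and tends to zero at the boundary of $G$, so its extension by zero is Lipschitz. Q.E.D.

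## 4. Coding trees

A *tree* is a set of finite sequences of natural numbers that is closed under taking initial segments. It is *ill-founded* if it has an infinite branch. The trees form a compact metrizable space in the product topology, and the ill-founded trees form a complete analytic subset [9, Theorem 27.1]. We shall convert a tree into a deformation of the plane.

Let $A\subset[0,1]$ be nonempty and compact. A *portion* of $A$ is a nonempty intersection of $A$ with an open interval having rational endpoints. We assume that every portion has positive measure, and we list the portions as $U_0,U_1,\dots$. Lebesgue measure is denoted by $|\cdot|$.

Choose disjoint compact sets $C_k\subset U_k$ of positive measure, each nowhere dense in $A$. This can be done inductively: remove from $U_k$ the earlier sets and a countable dense subset of $A$, and use inner regularity.

List all pairs consisting of a finite sequence and a sign as $(s_i,\epsilon_i)$, $i\ge1$. Choose disjoint Borel sets $A_i$ of positive measure, with $A_i\subset C_k$ when $s_i$ has length $k$. Each $|A_i|$ may be taken as small as we please. Put $A_0=A\setminus\bigcup_{i\ge1}A_i$.

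(4.1) DEFINITION. Let $T$ be a tree. Indices $i,j\ge0$, possibly equal, *clash* unless both are positive and $s_i,s_j$ are members of $T$, one an initial segment of the other. A *schedule* for $T$ is a family of smooth functions $a_j:R\to[0,1]$, $j\ge0$, vanishing on $(-\infty,0]$, such that:

(a) For each clashing pair $i\le j$ there is a nondegenerate compact interval $J_{ij}$ on which $a_i=a_j=1$ and all other $a_k$ vanish.

(b) If $i\ne j$ and $a_i(y)a_j(y)>0$ for some $y$, then $i$ and $j$ clash.

(c) $\sum_j|A_j|\,|a_j'(y)|\le\Lambda$ for all $y$, for some constant $\Lambda$.

Given a schedule, define
$$H(c,y)=c-\tfrac23\sum_ja_j(y)\,|A_j\cap(-\infty,c]|,\qquad\Theta(c,y)=(H(c,y),y).$$
Then $|\partial_yH|\le\Lambda$. For each $y$, the derivative $\partial_cH$ equals $1-\frac23a_j(y)$ a.e. on $A_j$ and equals 1 off $A$. Hence $\Theta$ is a bi-Lipschitz homeomorphism of the plane. It is the identity for $y\le0$, and $H(c,y)\in[0,1]$ for $c\in[0,1]$. We write $(x,y)$ for the coordinates in its range.

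The curves $c=\text{const}$ with $c\in A_i\cup A_j$ are pressed together threefold over $J_{ij}$. A function constant on these curves has its slope tripled there. The next two lemmas exploit this.

(4.2) LEMMA. *Let $\varphi$ be Lipschitz near $[0,1]$, and suppose that each of the sets $\{\varphi'>5/6\}$ and $\{\varphi'<-5/6\}$ meets every portion of $A$ in positive measure. Suppose that for each clashing pair, with $J_{ij}=[\alpha,\beta]$, there are Lipschitz functions $F_1,F_2$ on $[0,1]\times J_{ij}$ such that:*

(a) *$F_1(H(c,y),y)=\varphi(c)$ for $c\in A$ and $y\in J_{ij}$.*

(b) *$|\partial_xF_1-\partial_yF_2|\le9/4$ a.e.*

(c) *The function $\mu(x)=[F_2(x,\beta)-F_2(x,\alpha)]/(\beta-\alpha)$ has oscillation at most $1/4$.*

*Then $T$ is ill-founded.*

PROOF. Fix a clashing pair. The function $h=H(\cdot,y)$ is the same for all $y\in J_{ij}$, and $h'=1/3$ a.e. on $A_i\cup A_j$. By (a), $F_1(\cdot,y)$ agrees with $\varphi\circ h^{-1}$ on $h(A)$, so their derivatives agree a.e. on that set. Thus
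$$\partial_xF_1(h(c),y)=3\varphi'(c)\quad\text{for almost all }c\in A_i\cup A_j .$$
Averaging (b) over $y$ and using Fubini's theorem, we obtain $|3\varphi'(c)-\mu(h(c))|\le9/4$ a.e. on $A_i\cup A_j$. The essential oscillation of $3\varphi'$ on this set is therefore at most $19/4$, which is less than 5.

Let $\Sigma^\pm$ be the set of $i\ge0$ for which $A_i\cap\{\pm\varphi'>5/6\}$ has positive measure. Both sets are nonempty, and we have just shown that no member of one clashes with a member of the other. In particular neither contains 0, and all the corresponding $s_i$ belong to $T$.

Since $C_0\cup\dots\cup C_k$ misses some portion, each of $\Sigma^\pm$ contains indices of arbitrarily long sequences. Given $i,i'\in\Sigma^+$, choose $j\in\Sigma^-$ with $s_j$ longer than $s_i$ and $s_{i'}$. Both of these are initial segments of $s_j$. Hence $\{s_i:i\in\Sigma^+\}$ is an infinite chain in $T$. Q.E.D.

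(4.3) LEMMA. *If $T$ is ill-founded, there are a 1-Lipschitz function $\varphi$ on $R$ and a Borel function $\kappa:R\to\{0,1,-1\}$ such that:*

(1) *$\varphi'=0$ off $A$, and $\varphi'$ takes each of the values $\pm1$ on a set of positive measure in every portion.*

(2) *$\kappa(y)=0$ whenever all $a_j(y)$ vanish.*

(3) *The Lipschitz function $g$ defined by $g(\Theta(c,y))=\varphi(c)$ satisfies, a.e.,*
$$|\partial_xg-\kappa(y)|\le2,\qquad|\partial_xg|\le3,\qquad|\partial_yg|\le3\Lambda .$$

PROOF. Fix a branch, and let $\Sigma$ be the set of $i\ge1$ for which $s_i$ lies on it. Let $\varphi'=\epsilon_i$ on $A_i$ for $i\in\Sigma$, and $\varphi'=0$ elsewhere. Each length occurs in $\Sigma$ with both signs, which gives (1).

No two members of $\Sigma$ clash. So for each $y$ at most one $i\in\Sigma$ has $a_i(y)>0$. Put $\kappa(y)=\epsilon_i$ if there is such an $i$, and $\kappa(y)=0$ otherwise.

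At almost every point $\Theta(c,y)$ we have $\partial_xg=\varphi'(c)/\partial_cH$ and $\partial_yg=-\partial_yH\,\partial_xg$. If $c\in A_i$ for the index $i$ just described, then $\epsilon_i\partial_xg\in[1,3]$. In all other cases $|\partial_xg|\le1$. This proves (3). Q.E.D.

## 5. Generalized Jacobians: no general criterion

Let $\Omega$ be connected, and let $\mathcal K$ be the set of admissible multifunctions with values in $B$. We identify them with their graphs. The closed subsets of $\Omega\times B$, with the Fell topology, form a compact metrizable space whose Borel sets are generated by the conditions "the set meets $O$", $O$ open [9, §12.C].

In this space, having nonempty values is a closed condition. Having a nonconvex value is an $F_\sigma$ condition: for some $k$, two points of the graph over the same point of the $k$th set of a compact exhaustion of $\Omega$ have their midpoint at distance at least $1/k$ from the graph. Hence $\mathcal K$ is a Polish space. Let $\mathcal J\subset\mathcal K$ be the set of generalized Jacobians.

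(5.1) THEOREM. *If $m=1$ or $n=1$, then $\mathcal J$ is a Borel set. If $m,n\ge2$, then $\mathcal J$ is complete analytic. In the latter case there is a continuous map $T\mapsto K_T$ from trees to $\mathcal K$, each $K_T$ having at most six values, all polytopes, such that $K_T\in\mathcal J$ iff $T$ is ill-founded.*

REMARK. A complete analytic set is not coanalytic. So the theorem excludes every criterion requiring a Borel condition to hold for all members of some Polish space, whether these are points, loops, vector fields, measures or competing multifunctions. Conditions of the type of maximal cyclic monotonicity are excluded in particular.

PROOF. By (1.4), $\partial f=K$ iff the tests that $f$ passes are exactly those that $K$ poses. This is a Borel relation between $K\in\mathcal K$ and $f$ in the Polish space $S(B)$. Hence $\mathcal J$ is analytic.

The function $\sigma_K(x,V)$ is jointly u.s.c. in $(K,x,V)$. By Fatou's lemma, the cost of a polygon is u.s.c. in $K$ and the vertices. For $m=1$, condition (2.2)(b) can therefore be written as follows. For each posed test $(U,v,c)$ there are rational $y$, $\delta>0$ and $c'>c$, with $[y,y+\delta v]\subset U$, such that every polygon from $y$ to $y+\delta v$ with rational vertices costs at least $c'\delta$. For $n=1$, (3.1) says that for each posed test the mean of $\sigma(\cdot,V)$ over some rational subinterval of $U$ exceeds $c$. Both conditions are Borel.

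We now construct $K_T$, first on $R^2$ with $m=2$.

*The schedule.* Let $A\subset[0,1]$ be a Cantor set all of whose portions have positive measure. Divide its bounded complementary intervals into two families, called *walls* and *corridors*, each accumulating at every point of $A$. Count the two unbounded intervals as walls. Let $W$ be the union of the walls and $W'$ the union of the corridors.

For $i\ge0$ choose a smooth $b_i:R\to[0,1]$, compactly supported in $(2^{-i-1},2^{-i})$ and equal to 1 on some open interval. In that interval place a monotone sequence of disjoint open intervals $G_{ij}$, $j\ge i$. Choose smooth $b_{ij}:R\to[0,1]$, compactly supported in $G_{ij}$ and equal to 1 on a nondegenerate compact interval $J_{ij}$. Put
$$a_j=b_j+\sum\{b_{ij}:i<j,\ i\text{ and }j\text{ clash}\}.$$
There are bounds $|a_j'|\le L_j$ independent of $T$. We take $|A_j|\le2^{-j}/L_j$ for $j\ge1$. Then $(a_j)$ is a schedule with $\Lambda=L_0+1$.

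Each $a_j$ depends on only finitely many coordinates of $T$. Hence $\Theta=\Theta_T$ and its inverse depend continuously on $T$ for uniform convergence.

*The multifunction.* Let $Y$ be the union of the interiors of all the $J_{ij}$, clashing or not, and put $Y'=(0,\infty)\setminus\overline Y$. The boundary of $Y$ is countable and lies in the closure of $Y'$. Let $e_{11}$ be the matrix whose only nonzero entry is a 1 in the upper left corner, and define

$$\begin{aligned}
Z&=\{te_{11}:|t|\le1\},\\
P&=\{M:|M_{11}|\le3,\ |M_{12}|\le3\Lambda,\ M_{21}=M_{22}=0\},\\
Q&=\{M:|M_{11}-M_{22}|\le\tfrac94,\ |M_{12}|\le3\Lambda,\ |M_{21}|\le2,\ |M_{22}|\le2\},\\
Q_0&=\{M\in Q:M_{11}=M_{12}=0\}.
\end{aligned}$$

The value of $K_T$ at the point $\Theta_T(c,y)$ is given by the following table.

| | $y<0$ | $y\in Y'$ | $y\in Y$ | $y\in\overline Y\setminus Y$ |
|---|---|---|---|---|
| $c\in W$ | $\{0\}$ | $\{0\}$ | $Q_0$ | $Q_0$ |
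| $c\in W'$ | $\{0\}$ | $P$ | $Q$ | $\mathrm{co}(P\cup Q)$ |
| $c\in A$ | $Z$ | $P$ | $Q$ | $\mathrm{co}(P\cup Q)$ |

The graph is closed because $0\in Z\subset P$ and $0\in Q_0\subset Q$. The table does not involve $T$, so $T\mapsto K_T$ is continuous.

*Necessity of a branch.* Suppose that $\partial f=K_T$ on the square $(-2,2)^2$. For $y<0$ we have $f_1(x,y)=\varphi(x)$, with $\varphi'=0$ off $A$. Since $\partial f(x,-1)=Z$ for $x\in A$, (1.1) shows that $\varphi$ satisfies the first hypothesis of (4.2).

For each bounded wall $w$, the gradient of $f_1$ vanishes on the connected open set $\Theta(w\times(-2,2))$. Hence $f_1(H(c,y),y)=\varphi(c)$ for $c$ in such a wall, and by continuity for $c\in A$.

Over the interior of $J_{ij}$ we have $K_T\subset Q$, which gives (4.2)(b). The function $f_2$ is constant on each of the two horizontal strips over $G_{ij}\setminus J_{ij}\subset Y'$, so $\mu$ is constant. Lemma (4.2), with $(F_1,F_2)=f$, shows that $T$ is ill-founded.

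*Sufficiency of a branch.* Let $T$ be ill-founded, and take $g,\kappa$ from (4.3). Let $\psi'=\kappa$ on $Y$ and $\psi'=0$ elsewhere. By (4.3) and the table, $f^0=(g,\psi(y))$ is a subsolution. On $\Theta((W\cup W')\times R)$ the only possibly nonzero entry of $Df^0$ is $\psi'$, and $|\psi'|\le1$. We may therefore apply (3.6) on three disjoint open sets:

- on $\Theta(W'\times Y)$, to $f^0$ and the set $Q$;
- on $\Theta(W\times Y)$, to the second component and the square $[-2,2]^2$;
- on $\Theta(W'\times Y')$, to the first component and the rectangle $[-3,3]\times[-3\Lambda,3\Lambda]$.

The resulting $f$ has $\partial f=K_T$ on these sets. Outside them $Df=Df^0$ a.e., so $f$ is a subsolution. We also have $\partial f=K_T$ wherever $K_T=\{0\}$, and for $y<0$ by (4.3)(1). Every remaining value in the table is the convex hull of limits of values on the three open sets. Since $\partial f$ has closed graph and convex values, $\partial f=K_T$ on $R^2$.

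*General $m$, $n$, $\Omega$.* Add zero rows and columns, and let $K_T$ be independent of the new variables. On a cube, any solution is independent of the new variables and has constant new components, so both implications persist. Finally, translate and dilate so that the cube $(-2,2)^n$ is carried into $\Omega$, restrict to $\Omega$, and multiply the values by a fixed constant so that they lie in $B$. Q.E.D.

In this construction the corridors let $K_T$ impose a constraint along the curves $c\in A$ without obliging $Df$ to reach that constraint there. One might suspect that discontinuity is essential for this. The next theorem obtains the same effect from a conservation law.

(5.2) THEOREM. *Let $\Omega=R^n$ and $m,n\ge3$. The generalized Jacobians in $\mathcal K$ that are 1-Lipschitz in the Hausdorff metric form a complete analytic set.*

PROOF. The Lipschitz condition is closed in $\mathcal K$, so the set is analytic. As before, it suffices to take $m=n=3$ and to construct a continuous map $T\mapsto K_T$, with bounds and Lipschitz constants independent of $T$, such that $K_T$ is a generalized Jacobian iff $T$ is ill-founded. Points of $R^3$ are written $p=(x,y,z)$.

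*The multifunction.* Take $A=[0,1]$. Let $b:R\to[0,1]$ be smooth, compactly supported in $(0,10)$, and equal to 1 on $[1,9]$. Number the pairs $i\le j$ by $k=1,2,\dots$. Let $a_j(y)$ be the sum of $b(y-10k)$ over those $k$ whose pair clashes and contains $j$. This is a schedule, and each $J_{ij}$ has length 8.

For $10k\le y\le10k+10$, the derivative $\partial_yH$ is either zero or
$$-\tfrac23\,b'(y-10k)\,|(A_i\cup A_j)\cap(-\infty,c]|.$$
Consequently $\tau=\partial_yH\circ\Theta^{-1}$ is bounded and Lipschitz, uniformly in $T$. It vanishes for $y\le10$. Put
$$L(p)=\{M:\ \tau(x,y)M_{11}+M_{12}+M_{33}=0\}.$$
Let $Q(p)$ consist of the $M\in L(p)$ such that $|M_{11}-M_{22}|\le9/4$, $|M_{22}|\le2$, and all entries other than $M_{11},M_{12},M_{22}$ lie in $[-1,1]$. With $Z=\{te_{11}:|t|\le1\}$ and $\lambda(y)=\min\{1,\max\{y,0\}\}$, define
$$K_T(p)=(1-\lambda(y))Z+\lambda(y)Q(p).$$

Let $\pi$ be the projection that deletes the entry $M_{12}$. Then $\pi Q(p)$ is a fixed polytope with interior in $R^8$, and $Q(p)$ is the graph over it of $M_{12}=-\tau M_{11}-M_{33}$. So $K_T$ is bounded and Lipschitz, uniformly in $T$. Also $K_T(p)\subset Q(p)$, because $Z\subset Q(p)$ for $y\le10$. On a bounded set $K_T$ depends on finitely many coordinates of $T$, so $T\mapsto K_T$ is continuous.

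For a Lipschitz mapping $u$ write $\tilde u(c,y,z)=u(H(c,y),y,z)$. By the chain rule, $Du\in L$ a.e. iff
$$\partial_y\tilde u_1+\partial_z\tilde u_3=0\quad\text{a.e.}\tag{5.3}$$

*Necessity of a branch.* Let $\partial f=K_T$. After subtracting a constant, $f=(\varphi(x),0,0)$ for $y\le0$. By (1.1), $\varphi$ satisfies the first hypothesis of (4.2). Since $f$ is Lipschitz, $|f_3|\le C|y|$. For $k=1,2$ put
$$F_k^N(x,y)=\frac1N\int_0^Nf_k(x,y,z)\,dz .$$
Along a sequence $N\to\infty$ these converge locally uniformly to Lipschitz functions $F_1,F_2$. The inequalities
$$|\partial_xF_1-\partial_yF_2|\le9/4,\qquad|\partial_xF_2|\le1$$
are inherited from $f$. The second gives (4.2)(c), since $J_{ij}$ has length 8. By (5.3),
$$\Big|\frac{\partial}{\partial y}F_1^N(H(c,y),y)\Big|=\frac{|\tilde f_3(c,y,N)-\tilde f_3(c,y,0)|}{N}\le\frac{2C|y|}{N}\quad\text{a.e.}$$
Hence $F_1(H(c,y),y)=\varphi(c)$. By (4.2), $T$ is ill-founded.

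*Sufficiency of a branch.* Let $T$ be ill-founded, and take $\varphi,\kappa$ from (4.3). Outside $[0,1]$, redefine $\varphi'$ to be $\pm1$, with both values taken on sets of positive measure in every interval. The inequalities (4.3)(3) for the corresponding $g$ persist, since $\partial_cH=1$ there. Put $f^0=(g(x,y),\psi(y),0)$, where $\psi'=\kappa$.

On the half-space $G=\{y>0\}$, call a subsolution $u$ *relatively strict* if each point has a neighborhood on which $Du+(\epsilon B\cap L)\subset K_T$ a.e., for some $\epsilon>0$. We have $Df^0+(\frac18B\cap L)\subset Q$ a.e., and $Df^0\in Z$ a.e. for $y\le10$. So $f^0$ is a subsolution, and it is relatively strict on $G$.

Let $X$ be the set of subsolutions that agree with $f^0$ for $y\le0$. Every member of $X$ has generalized Jacobian $Z=K_T$ for $y<0$, and hence also for $y=0$. By (1.4) it remains to show the following: given $w\in X$ and a posed test $(U,V,c_0)$ with $U\subset G$, some members of $X$ arbitrarily close to $w$ pass the test. After taking a convex combination with $f^0$, we may assume that $w$ is relatively strict.

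Choose $p_0=(x_0,y_0,z_0)\in U$ and $M\in K_T(p_0)$ such that $M\cdot V>c_0$ and $\pi M$ is interior to $\pi K_T(p_0)$. Put
$$h(p)=M(p-p_0)-\big(0,\ 0,\ M_{11}(z-z_0)[\tau(x,y)-\tau(x_0,y_0)]\big).$$
Then $Dh\in L$ a.e., and $|Dh(p)-M|\le C|p-p_0|$ a.e. because $\tau$ is Lipschitz. Near $p_0$, therefore, $h$ is a relatively strict subsolution and $Dh\cdot V>c_0$ a.e.

We join $h$ to $w$ while preserving (5.3). Let $u=h-w-(h-w)(p_0)$, and translate the coordinates $q=(c,y,z)$ so that $p_0$ corresponds to $q=0$. Define
$$\Psi(c,y,z)=\int_0^1\big[z\,\tilde u_1(c,ty,tz)-y\,\tilde u_3(c,ty,tz)\big]\,dt .$$
From (5.3) we get $\partial_z\Psi=\tilde u_1$ and $\partial_y\Psi=-\tilde u_3$, by differentiation when $\tilde u$ is smooth and by mollification in general. Since $\tilde u$ is Lipschitz and $\tilde u(0)=0$,
$$|\tilde u(q)|\le C|q|,\qquad|\Psi(q)|\le C|q|^2,\qquad|\nabla\Psi(q)|\le C|q|\quad\text{a.e.}$$

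With $\chi$ as in (3.4), define $v$ by
$$\tilde v=\big(\partial_z(\chi\Psi),\ \chi\tilde u_2,\ -\partial_y(\chi\Psi)\big)=\chi\tilde u+\Psi\,(\partial_z\chi,\ 0,\ -\partial_y\chi).$$
The first expression shows that $v$ satisfies (5.3). The second, with (3.4), shows that $v$ is Lipschitz, that $|v|\le Cr$, and that $|D\tilde v-\chi D\tilde u|\le C\eta$ a.e. Here $\eta\le1$, and $C$ does not depend on $r$ or $\eta$.

The change of coordinates is bi-Lipschitz. In the original coordinates we therefore have
$$D(w+v)=(1-\chi)Dw+\chi Dh+E,\qquad|E|\le C'\eta .$$
All the other terms lie in $L$ a.e., so $E$ does too. By relative strictness, $w+v\in X$ for small $r$ and $\eta$. Near $p_0$ this mapping differs from $h$ by a constant, so it passes the test. Q.E.D.

REMARK. Each $K_T$ in (5.2) contains 0. By (3.5), $K_T+\epsilon B$ is a generalized Jacobian for every $T$ and every $\epsilon>0$. Thus (5.2) shows how much depends on the strictness hypothesis in (3.3). We have not determined whether continuous multifunctions admit a Borel criterion when $\min(m,n)=2$.
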